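# Which Distributions Can a Treatment Effect Have? A Universality Theorem for Sharp Identified Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial reveals the law of each potential outcome, but not the law of their difference. Makarov bounds give the range of the distribution function of this treatment effect at one threshold. Describing the whole set of possible effect laws is an open problem that goes back to a question of Kolmogorov. We determine exactly which shapes this set can take in a finite mixture model. For piecewise linear densities with rational coefficients, a set of mixture weights is a sharp identified set *if and only if* it is cut out by a computable sequence of linear inequalities. All these sets also occur within *every* regular location-shift trial, including the Gaussian one. With real weights, a single model for such a trial has every compact convex set of a given dimension as a slice. Consequently, a sharp bound on the probability of benefit can be a noncomputable number, and Makarov's formula has no algorithmic analogue for three arms.

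## 1 Introduction

An average treatment effect does not say how many patients benefit, or by how much. These questions concern the law of the individual effect $\Delta=Y[1]-Y[0]$, which is only partially identified because the two potential outcomes are never observed together.

Melnychuk, Feuerriegel and van der Schaar [1] quantify this aleatoric uncertainty by learning the Makarov bounds on $\mathbb P(\Delta\le\delta\mid x)$. They point out that these bounds are only pointwise sharp, and that joint statements about several features of $\Delta$ need more. The object behind all such statements is the set of *all* effect laws that are compatible with the two outcome laws. Its characterization is stated as open in econometrics [2] and, under the name joint mixability, in probability [3].

This set is closed and convex, and an algorithm can list the inequalities that cut it out. We show that its finite-dimensional sections obey no further restriction.

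### 1.1 Challenges

The proof makes a coupling of $Y[0]$ and $Y[1]$ carry out an arbitrary computation. There are three obstacles.

Challenge ① is that compatibility is a **convex** condition, so a coupling could average over incorrect runs of a machine. We exclude this by making it carry a dual certificate for its own run.

Challenge ② is that a computation takes infinitely many steps, whereas a piecewise linear density has **finitely many pieces**. We construct densities that force every coupling to carve out an infinite geometric sequence of intervals.

Challenge ③ is that in a given trial the outcome laws **cannot be designed**. We place the entire construction in the effect law, and arrange that the perturbation caused by the outcome laws has a known sign.

### 1.2 Our contributions

1. We characterize the sharp identified sets of finite mixture models for the treatment effect (Theorem 1).
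2. We show that all of them occur within each trial from two standard families (Theorem 2), and that one model has all compact convex sets as slices (Corollary 1).
3. We derive limits on computing and estimating sharp bounds (Corollaries 2 and 3).

## 2 Related Work

**Identification of the effect distribution.** Makarov [4] and Rüschendorf [5] found the pointwise bounds, and Fan and Park [6] applied them to treatment effects. Firpo and Ridder [7] showed that they are not uniformly sharp. Marx [2] showed that adding second-order stochastic dominance still does not characterize the compatible laws.

**Sums with given marginals.** Duality characterizes compatibility through infinitely many inequalities [8]. Explicit criteria are known for densities that are monotone in a common direction [9], and for some laws of a sum of two uniform variables [10]. Chaudhary and Khandelwal [11] characterize the uniform case through joint tail bounds.

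**Hardness and universality.** The finite-population problem, in which couplings are permutations, is NP-complete [12]. Sharp bounds for a growing number of summands are NP-hard [13]. Closest in spirit is the theorem of De Loera and Onn [14] that every rational polytope is a three-way transportation polytope. These results concern finite problems.

**Borrowed tools.** We use counter machines [15], their simulation by piecewise linear maps as in [16], and the ring gadget from the NP-completeness proof for three-dimensional matching [17]. Corollary 1 uses an effective version of Grząślewicz's universal convex set [18]. Lemma 1 concerns linear constraint loops [19] with a prescribed initial condition. Without one, their termination over the reals is decidable [20].

**Research gap.** We know of no earlier description of the sets that can occur as sharp identified sets for the distribution of a treatment effect.

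## 3 The Identified Set of the Effect Distribution

**Notation.** We write $\Sigma_d$ for the probability simplex in $\mathbb R^d$, $\delta_0$ for the point mass at zero, and $[t]_+=\max(t,0)$.

**Problem setup.** Under consistency, overlap and exchangeability, the data identify the laws $P_0,P_1$ of $Y[0],Y[1]$ given $X=x$, and leave their dependence unrestricted. We fix $x$ and call $(P_0,P_1)$ a *trial*. A law $H$ is *compatible* if $Y[1]-Y[0]\sim H$ under some coupling of $P_0$ and $P_1$.

A *model* is a list of laws $H_1,\dots,H_d$, for example the effect laws of $d$ latent types of responders. Its *sharp identified set* is
$$\Big\{\theta\in\Sigma_d:\ H_\theta=\sum_i\theta_iH_i\text{ is compatible}\Big\}.$$

**Finite descriptions.** A function is *rational piecewise linear* (RPL) if it has compact support and finitely many affine pieces, with rational breakpoints and coefficients. Jumps are allowed. For RPL densities and rational $\delta$, the Makarov bounds are extrema of piecewise quadratic functions, so they are rational and easy to compute.

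A law is *computable* if an algorithm approximates it to any requested accuracy by finitely supported rational laws, in the distance $\operatorname{dist}(P,P')=\inf\mathbb E\min(1,|Z-Z'|)$. The infimum is over couplings.

**Definition 1.** A set $\Theta\subseteq\Sigma_d$ is *enumerably convex* if there is a computable sequence $a^{(1)},a^{(2)},\ldots\in\mathbb Z^d$ with
$$\Theta=\{\theta\in\Sigma_d:\ a^{(n)}\cdot\theta\ge0\text{ for all }n\}.$$

## 4 Universality of Sharp Identified Sets

### 4.1 Which sets occur

**Theorem 1 (Characterization).** *For $\Theta\subseteq\Sigma_d$, the following are equivalent.*

*(a) $\Theta$ is enumerably convex.*

*(b) $\Theta$ is a sharp identified set with computable $P_0,P_1,H_1,\dots,H_d$.*

*(c) $\Theta$ is a sharp identified set in which $P_0,P_1,H_1,\dots,H_d$ all have RPL densities.*

*An algorithm turns a program for the sequence in (a) into the densities in (c).*

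*Proof.* See Appendices A–C.

### 4.2 Universality within a fixed trial

The outcome laws in Theorem 1 are built for the purpose. The next result shows that ordinary ones suffice.

**Theorem 2 (Standard trials are universal).** *Let $\Theta\subseteq\Sigma_d$ be enumerably convex.*

*(a) **Location shifts.** Let $P_0$ have a finite mean and a density that is positive and continuous on an open interval and zero elsewhere. Let $P_1$ be any translate of $P_0$. Then $\Theta$ is the sharp identified set of a model whose components differ only in the weights of finitely many atoms. Up to translation, the model is given by the explicit formula (7), which involves the quantile function of $P_0$ and finitely many rational numbers.*

*(b) **Zero-inflated outcomes.** Let $P_a=w_a\delta_0+(1-w_a)F$ with $0\le w_1<w_0<1$, where $F$ is a law on $(0,\infty)$ whose density is positive and continuous on $(0,1)$. Then $\Theta$ is the sharp identified set of a model*
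$$H_i=c\,\delta_0+(w_0-w_1)F+f_i(t)\,dt,$$
*where $c$ is a constant and the $f_i$ are signed RPL functions.*

*Proof.* See Appendix D.

Part (a) covers uniform, logistic and equal-variance Gaussian outcomes. In particular, it applies at every covariate value of the normal, HC-MNIST and IHDP100 benchmarks of [1].

If real weights are allowed, computability disappears from the statement.

**Corollary 1 (One model contains all convex sets).** *Fix $d$ and any trial as in Theorem 2. There is one model with $d+3$ components, of the form given there, whose sharp identified set $K$ has the following property. For every compact convex $\Theta\subseteq\Sigma_d$, there is $w\in\mathbb R^3$ with*
$$\Theta=\{\theta\in\Sigma_d:\ (\theta/2,w)\in K\}.$$
*The same holds for one trial and one model with RPL densities.*

For Gaussian outcomes, one can therefore fix the effect law outside a finite set once and for all. The constraints on the remaining finitely many probabilities still reproduce every compact convex subset of $\Sigma_d$.

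## 5 Consequences for Computation and Estimation

**Corollary 2 (A noncomputable sharp bound).** *There are a rational $\tau$ and a computable two-component model for the trial $(N(0,1),N(\tau,1))$ in which one of the sharp bounds on $\mathbb P(\Delta>0)$ is not a computable real number. On data from this trial, no algorithmic estimator of that bound has error $O_{\mathbb P}(r_n)$ for a computable sequence $r_n\downarrow0$.*

This excludes even the rate $1/\log\log n$, at a single Gaussian data distribution.

**Corollary 3 (No Makarov formula for three arms).** *For RPL densities, each of the following questions is undecidable.*

1. *Is $H$ compatible with $(P_0,P_1)$?*
2. *In a three-arm trial, is the sharp upper bound on $\mathbb P(Y[0]-2Y[1]+Y[2]\le0)$ equal to one?*
3. *Is a given law 3-completely mixable, that is, can three variables with this law have a constant sum?*

The corollaries are proved in Appendix E.

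## 6 Discussion

**What remains possible.** These results do not affect the Makarov bounds or the learners built on them. Approximate compatibility also remains tractable. The discrepancy $V$ in Appendix C can be computed to any accuracy by linear programming, and it is Lipschitz in the outcome laws. What cannot be computed in general is the tolerance $\epsilon$ at which $\{V\le\epsilon\}$ is close to the sharp set $\{V=0\}$.

**Limitations.** Our models are engineered, and we make no claim about typical ones. The models in Theorem 2(a) have a finite formula but countably many pieces.

**Future work.** We do not know whether Theorem 1(c) holds for histograms, since Lemma 5 uses densities that vanish linearly. Gaussian outcomes with unequal variances are also not covered.

**Conclusion.** Convexity and enumerability are the only general properties of these sharp identified sets. An exact, finitely checkable theory beyond pointwise bounds must restrict the candidate effect laws, even when the outcomes are Gaussian.

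## Appendix A: From Machines to Matchings

Throughout this appendix, $\Theta$ is enumerably convex. All constructions are algorithmic, and auxiliary symbols are local to each proof.

### A.1 A periodic linear system

**Lemma 1.** *There are integer matrices $A,A'$, a rational vector $b$ and a rational linear map $b^0$ such that, for $\theta\in\Sigma_d$, the system*
$$Au_0=b^0(\theta),\qquad Au_k+A'u_{k-1}=b\ \ (k\ge1),\qquad u_k\in[0,1]^m\tag{1}$$
*is solvable exactly when $\theta\in\Theta$. For every $\theta\in\Sigma_d$, each scalar equation taken alone has a solution with entries in $[0,1]$.*

*Proof.* **Step 1: the machine.** In a counter machine, each state either increments a counter and jumps, or tests a counter. A test jumps to one state if the counter is zero, and otherwise decrements it and jumps to another.

Such machines compute all computable functions [15]. Hence there is a non-halting one, with run $q_0,q_1,\dots$, of the following kind. Each state $q$ carries a vector $s(q)\in\{0,\pm e_1,\dots,\pm e_d\}$, and some states are *checks*. At the times $k$ when $q_k$ is a check, the sum $a_k=\sum_{i<k}s(q_i)$ runs through exactly $a^{(1)},a^{(2)},\dots$.

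Encode the state by indicators $x_q$, and counter $j$ by $z_j=2^{-\text{value}}$. Then $t_j=[2z_j-1]_+$ indicates that the counter is zero. The two branches of a test state $q$ are indicated by $[x_q+t_j-1]_+$ and $[x_q-t_j]_+$. Sums of these and of the $x_q$ give the next state indicators. They also give the indicators $\mathrm{inc}_j$ and $\mathrm{dec}_j$ that counter $j$ goes up or down. The next value of $z_j$ is
$$z_j-\tfrac12[z_j+\mathrm{inc}_j-1]_++[z_j+\mathrm{dec}_j-1]_+.$$

All these quantities lie in $[0,1]$. Listed in order of evaluation, they form a sequence with
$$y_n^*=[\ell_n(y^*)]_+,\qquad \ell_n(y)=c_n+\sum_{i<n}w_{ni}y_i\qquad(n\ge0).$$
The coefficients are rational and periodic after the first time step. Each $\ell_n$ involves only the current and the previous time step.

**Step 2: forcing the run.** Choose a rational $\varepsilon\in(0,\frac12]$ with $\sum_{i>n}\varepsilon^{i-n}|w_{in}|\le\frac14$ for all $n$. Put
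$$\kappa_n(\lambda)=1+\sum_{i>n}\varepsilon^{i-n}w_{in}\lambda_i.$$
On variables $y_n\in[0,1]$, $\lambda_n\in[0,2]$ and $|g_n|\le2+4\max_i|c_i|$, impose
$$y_n\ge\ell_n(y),\qquad\lambda_n\le\kappa_n(\lambda),\qquad g_n=y_n-c_n\lambda_n+\varepsilon g_{n+1},\qquad g_0=0.\tag{2}$$
Iterating the third constraint and exchanging two absolutely convergent sums gives
$$g_0=\sum_n\varepsilon^n(y_n-c_n\lambda_n)=\sum_n\varepsilon^n\big[\lambda_n(y_n-\ell_n(y))+(\kappa_n(\lambda)-\lambda_n)y_n\big].\tag{3}$$
Under (2), every product on the right is nonnegative, hence zero. Since $\kappa_n\ge\frac12$, either $y_n=\ell_n(y)$ or $y_n=0$. Thus $y_n=[\ell_n(y)]_+$, and $y=y^*$ by induction.

Conversely, (2) has a solution. Take $y=y^*$, and let $\lambda$ be the fixed point of the contraction $\lambda\mapsto(\mathbf 1\{y_n^*>0\}\kappa_n(\lambda))_n$ on $[0,2]^{\mathbb N}$. Set $g_n=\sum_{i\ge n}\varepsilon^{i-n}(y_i-c_i\lambda_i)$. Then (3) gives $g_0=0$.

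**Step 3: reading $\theta$.** Let $x_{k,q}$ be the coordinate of $y$ that indicates state $q$ at time $k$. Add variables $v_k\in[0,1]^d$ and $r_k\in[-1,1]$ with $v_0=\theta$, $r_0=0$, $v_{k+1}=v_k/2$, and
$$|2r_{k+1}-r_k-s(q)\cdot v_k|\le4(1-x_{k,q})\quad\text{for all }q.$$
The last constraint is vacuous for $q\ne q_k$. So the unique solution has $r_k=2^{-k}a_k\cdot\theta$, which lies in $[-1,1]$. Finally, require $r_k\ge x_{k,q}-1$ for every check $q$. The combined system is solvable exactly when $\theta\in\Theta$, and each single constraint is always satisfiable.

**Step 4: normal form.** Rescale the variables to $[0,1]$, write all constraints as inequalities, and group the time steps into blocks of two. This gives finitely many inequalities on block $0$, and one fixed list of inequalities on blocks $(k-1,k)$ for all $k\ge1$. Extend the first kind to $k\ge1$, and the second kind to $k=0$, with right-hand sides so large that they are vacuous. Add to each row a slack variable in $[0,1]$ with a large coefficient, and clear denominators. ∎

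### A.2 A periodic matching problem

A *ladder* consists of disjoint finite sets of *types* $V_0,V_1,V_2$, a *lag* $j:V_1\to\{0,1\}$, and a set $\mathcal T\subseteq V_0\times V_1\times V_2$ of *permitted* triples. Each *cell* $(v,k)$, with type $v$ and *level* $k\ge0$, has a mass $m(v,k)\ge0$. A *matching* puts nonnegative weights on the cell triples
$$\big((v_0,k),\ (v_1,k),\ (v_2,k+j(v_1))\big),\qquad(v_0,v_1,v_2)\in\mathcal T,\ k\ge0,\tag{4}$$
so that the total weight at each cell equals its mass.

**Lemma 2.** *There is a ladder that has a matching exactly when $\theta\in\Theta$, and that satisfies the following for all $\theta\in\Sigma_d$.*

*(i) $|V_0|=|V_1|$, and $m(v,k)=4^{-k}$ for $v\in V_0\cup V_1$.*

*(ii) For $v\in V_2$, the mass $m(v,0)$ is a rational linear function of $\theta$, and $m(v,k)=m_v4^{-k}$ for $k\ge1$, with $m_v$ a rational constant.*

*(iii) The three classes have equal total mass. If $(v_\iota,k_\iota)$ is drawn from class $\iota$ in proportion to mass, then $k_0$ has the law of $k_1$, and $k_2$ has the law of $k_1+j(v_1)$.*

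*Proof.* For each coordinate $h$, put $U_{h,k}=4^{-k}u_{k,h}$ and $\bar U_{h,k}=4^{-k}-U_{h,k}$. Multiply the level-$k$ equations of (1) by $4^{1-k}$. In terms of $U$, their coefficients are the integers in $4A$ and $A'$.

Split each term into copies of $\pm U$, called *ports*. A port has lag $0$ if it comes from $A$, and lag $1$ if it comes from $A'$. Replace each $-U$ by $\bar U$, adjusting the right-hand side. Equation $i$ at level $k$ now says that a sum of terms $U$ and $\bar U$ equals a number, which we call $m(E_i,k)$. Exchanging $U$ and $\bar U$ gives an equivalent equation, whose right-hand side we call $m(\bar E_i,k)$. Both numbers are nonnegative by the last claim of Lemma 1. Their sum is $\sum4^{-(k-j)}$, taken over the ports of equation $i$ with lag $j\le k$.

Let $V_2$ consist of the $E_i$ and $\bar E_i$. For each port $\ell$, create types $B_\ell\in V_0$ and $C_\ell\in V_1$, and give $C_\ell$ the lag of the port. Properties (i)–(iii) follow.

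Order the ports of each coordinate cyclically, and write $\ell^+$ for the successor of $\ell$. For a positive port of equation $i$, permit $(B_\ell,C_\ell,E_i)$ and $(B_{\ell^+},C_\ell,\bar E_i)$. For a negative port, exchange $E_i$ and $\bar E_i$.

Let $w_\ell,w'_\ell$ be the weights of these two triples at level $k$. The $B$ and $C$ cells require
$$w_\ell+w'_\ell=4^{-k}=w'_\ell+w_{\ell^+}.$$
Equivalently, all ports of coordinate $h$ share one value $w_\ell=U_{h,k}\in[0,4^{-k}]$, and $w'_\ell=\bar U_{h,k}$. The remaining cells then impose exactly (1). ∎

### A.3 Enforcing the permitted triples

**Lemma 3.** *Let $\mathcal T\subseteq V_0\times V_1\times V_2$ for disjoint finite sets $V_\iota$, and let $\epsilon>0$. There are finitely supported laws $\nu_v$ on $\mathbb Z$, with rational point masses at most $\epsilon$, such that:*

- *for a triple in $\mathcal T$, the three laws have a coupling with sum zero;*
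- *for any other triple, no three points of the respective supports sum to zero.*

*Proof.* We use the Petersen graph. Its vertices are the two-element subsets of $\{1,\dots,5\}$. Call an ordered pair $(I,J)$ of distinct vertices *red* if they are disjoint, and *blue* otherwise. Represent the pair by $e_J-e_I\in\mathbb Z^{10}$.

Three such vectors sum to zero exactly when the pairs form a directed triangle. No triangle has three red sides. The triangles $\{12,13,14\}$, $\{12,13,34\}$ and $\{12,34,35\}$ have zero, one and two red sides. Permutations of $\{1,\dots,5\}$ act transitively on the pairs of each colour. Applying a random permutation to a triangle therefore couples three vectors, each uniform within a prescribed colour, to have sum zero. This works for every prescription except three reds.

Take one copy of $\mathbb Z^{10}$ for each forbidden triple. In that copy, give $v$ a uniform red vector if $v$ belongs to the triple, and a uniform blue vector otherwise, independently across copies. Add all-blue copies until the point masses are at most $\epsilon$. These laws have both properties.

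Finally, map to $\mathbb Z$ by $\xi\mapsto\sum_i7^i\xi_i$. This map is linear, and injective on vectors with entries in $\{-3,\dots,3\}$. ∎

We call a draw from $\nu_v$ a *label*.

## Appendix B: Infinitely Many Scales from Finitely Many Pieces

### B.1 Filling an interval

**Lemma 4.** *There are absolute constants $C$ and $M\in20\mathbb N$ with the following property. Let $L\in[0.49,0.51]$ be rational. Let $\rho(z)=\frac12\pm z$ be nonnegative on $[0,L]$. Let $p,q$ be rational affine functions within $1/M$ of $1$ on $[0,\frac12]$.*

*Then there is a measure on $[0,\frac12]^2$ under which $x+y$ has density $\rho\mathbf 1_{[0,L]}$, and whose marginal densities are $\alpha_ip$ and $\beta_iq$ on $J_i=[i/M,(i+1)/M)$, $0\le i<M/2$, with rational $\alpha_i,\beta_i\in[0,C]$.*

*Proof.* Under Lebesgue measure on the square $[0,L/2]^2$, the sum has density $\rho_0(z)=\min(z,L-z)\le\rho(z)$. Add to this measure the image of $(\rho-\rho_0)\,dz$ under $z\mapsto(z/2,z/2)$, and call the result $\pi_0$. Its sum has density $\rho$. Both its marginals have density
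$$f(x)=L/2+2(\rho-\rho_0)(2x),\qquad0\le x\le L/2,$$
which is at most $3$ and is $8$-Lipschitz on that interval.

On each $J_i$, round $f$ up to $(1-1/M)^{-1}(\sup_{J_i}f)\,p$, and let $e_1\ge0$ be the excess. Define $e_2$ in the same way with $q$. Each has mass $O(1/M)$ and, for $M\ge40$, support in $[0,0.3]$.

Let $p_1,q_1$ be the probability densities proportional to $p,q$ on $[0.05,0.1]$. Let $p_2$ be the one proportional to $p$ on $[0.15,0.2]$. Put
$$\pi_1=\pi_0+e_1\otimes q_1+p_1\otimes e_2-(s_1p_1+s_2p_2)\otimes q_1.$$
Let $\psi$ be the density of $x+y$ under $\pi_1-\pi_0$. Choose $s_1,s_2$ so that $\psi$ has zero integral and zero first moment. The means of $p_1$ and $p_2$ differ by at least $0.05$, so $s_1,s_2$ are rational and $O(1/M)$. The marginals of $\pi_1$ have the required form, with bounded rational coefficients. Moreover, $\psi$ is supported in $[0.05,0.4]$ and is uniformly $O(1/M)$.

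It remains to remove $\psi$. Its second antiderivative $\Psi$ is also supported in $[0.05,0.4]$. Fix a smooth $\chi$ supported in $[-0.04,0.04]$ with $\int\chi=2$, and set
$$\omega(x,y)=\partial_x\partial_y\big[\Psi(x+y)\chi(x-y)\big]=\psi(x+y)\chi(x-y)-\Psi(x+y)\chi''(x-y).$$
Both marginals of $\omega$ vanish, and the sum has density $\psi$ under $\omega$. Hence $\pi_1-\omega$ has the required marginals and sum.

All subtracted terms have density $O(1/M)$ and are supported in $[0,0.22]^2$, where $\pi_0$ dominates Lebesgue measure. So $\pi_1-\omega\ge0$ once $M$ is a large enough absolute constant. ∎

### B.2 A self-reproducing comb

A *network* has finitely many *registers*, divided into classes $0,1,2$, and a list of permitted triples with one register from each class. Each register $c$ carries a finite measure $\mu_c$ with an RPL density. A *flow* assigns to each permitted triple a measure on the plane $x_0+x_1+x_2=0$. Its *load* on $c$ is the sum of the marginals that belong to $c$.

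**Lemma 5.** *There are a power of two $S\ge256$ and a network with a distinguished register $o$ such that the following holds. Let $\eta$ be the measure $t\,dt$ on $\bigcup_{n\ge0}S^{-2n}[1,2]$. Consider the flows with load $\mu_c$ on every $c\ne o$ and load at most $\mu_o$ on $o$. Such a flow exists, and every such flow has load exactly $\mu_o-\eta$ on $o$.*

*Proof.* Take a power of two $S\ge\max(256,2M,4MC)$. The idea is that isolated intervals at one scale are forced to consume the space between intervals at the next scale, which isolates those in turn.

**Shapes.** A *shape* $\gamma$ specifies a class $\iota$, a sign $\sigma$, a parity $e$, and an interval $[a,b]$. The interval is either $[1,2]$ or one of
$$\Big[1+\frac i{MS},\,1+\frac{i+1}{MS}\Big],\qquad0\le i<3M/2.$$
For levels $k\equiv e\pmod2$, the shape has

- a *tooth* $\sigma S^{-k}[a,b]$ if $k\ge0$;
- a *gap* $\sigma S^{-k}[bS^{-2},a]$ if $k\ge1$.

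The point $\sigma S^{-k}/2$ splits a gap into an inner and an outer half. A register of shape $\gamma$ and *weight* $w$ has density $w|t|$ on the union of the teeth and gaps. This union consists of at most two intervals, so the density is RPL when $w$ is rational.

The register $o$ has class $0$, sign $+$, parity $0$, interval $[1,2]$ and weight $1$. Its teeth carry $\eta$.

**Suppliers.** All other registers are *suppliers*. They come in *groups*, one for each shape $\gamma$ and each half. Fix such a pair. Use the upper sign below for the outer half, and the lower sign for the inner half:
$$x=S+1\pm x',\qquad y=S+\tfrac12\mp y',\qquad z=x-y=\tfrac12\pm(x'+y').$$
Apply Lemma 4 in the coordinates $(x',y')$, with $p=x/S$ and $q=y/S$. Take $L=a-\frac12$ for the outer half and $L=\frac12-bS^{-2}$ for the inner half. This gives a measure on the zero-sum triples
$$(\sigma z,\,-\sigma x,\,\sigma y).\tag{5}$$
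Under it, $z$ has density $z$ on the chosen half of $[bS^{-2},a]$. The densities of $x$ and $y$ are $(\alpha_i/S)x$ and $(\beta_i/S)y$ on the images of the $J_i$. Each such image is $S$ times one of the short intervals above.

Let $W_\gamma$ denote the total weight of all registers of shape $\gamma$. For each $i$, the group contains two suppliers of parity $1-e$, with the corresponding short intervals:

- one of class $\iota+1$ (mod 3), sign $-\sigma$ and weight $W_\gamma\alpha_i/S$;
- one of class $\iota+2$ (mod 3), sign $\sigma$ and weight $W_\gamma\beta_i/S$.

Permit every triple that consists of one supplier of each kind from the group and a *target*, which may be any register of shape $\gamma$. In particular, each supplier is a target of other groups.

The totals must solve $W=\mathbf 1_{\text{shape of }o}+\Gamma W$. Here $\Gamma$ is a nonnegative rational matrix with column sums at most $2MC/S\le\frac12$. There is a unique solution, and it is nonnegative and rational. This defines the network.

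**Existence.** For each group and each gap level $k$ of its shape, dilate (5) by $S^{-k}$ and multiply its mass by $W_\gamma S^{-2k}$. Split it among the targets in proportion to their weights. This uses exactly the level-$(k-1)$ teeth of the group and the chosen halves of the level-$k$ gaps of the targets. Summing over groups and levels uses everything except the teeth of $o$.

**Uniqueness of the load.** Take any flow as in the statement, and argue by induction on $k\ge1$. Suppose that a part of the flow uses exactly all supplier teeth of level at most $k-2$ and all gaps of level at most $k-1$. This is vacuous for $k=1$. Remove that part, and rescale positions by $S^k$ and masses by $S^{2k}$.

Call a point *large* if it lies in a level-$(k-1)$ tooth of a supplier. Large points have modulus in $[S,S+2]$. All other remaining points of suppliers have modulus at most $2$. If $o$ has the parity of $k$, its remaining points have modulus at most $2$ or at least $S^2$.

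A large point cannot be the target coordinate of a triple. The two supplier coordinates would then have the parity of $k$, and hence modulus at most $2$.

Suppose instead that a large point is a supplier coordinate. The target has the parity of $k$, and its point has modulus at most $2S+4<S^2$, hence at most $2$. So the other supplier point is large too.

It follows that the level-$(k-1)$ teeth of each group are paired entirely with one another. Let $\zeta$ be the resulting measure of $z=x-y$, and let $\zeta_0$ be $W_\gamma z\,dz$ on the half gap. Then:

- $\zeta$ and $\zeta_0$ have the same mass and first moment, since these depend only on the marginals of $x$ and $y$;
- $\zeta$ is carried by $\{\pm(z-\frac12)\ge0\}$;
- $\zeta\le W_\gamma|z|\,dz$, since no target is overloaded.

Let $z^*$ be the end of the half gap other than $\frac12$. The function $\pm(z-z^*)$ and the signed measure $\zeta-\zeta_0$ are both nonpositive on the half gap and both nonnegative beyond $z^*$. The integral of the first against the second is zero. Hence $\zeta=\zeta_0$, which is the bathtub principle.

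So these triples use exactly the level-$k$ gaps of all targets, and the induction continues. Every triple contains a supplier point, and every supplier point is eventually accounted for. The load on $o$ is therefore exactly its gaps. ∎

## Appendix C: Proof of Theorem 1

The implication (c)⇒(b) is immediate.

**(b)⇒(a).** Define
$$V(\theta)=\min\mathbb E\min(1,|Z_1-Z_0-Z|),$$
where the minimum is over joint laws with marginals $P_0,P_1,H_\theta$. It is attained by weak compactness, so $\Theta=\{V=0\}$. Mixing couplings shows that $V$ is convex.

By the gluing lemma, changing the marginals changes $V$ by at most the sum of their distances. So $V$ is Lipschitz in $\theta$, and finite linear programs compute it to any accuracy.

We can therefore enumerate the $a\in\mathbb Z^d$ for which $V$ is bounded away from zero on the polytope $\{\theta\in\Sigma_d:a\cdot\theta\le0\}$. These are exactly the $a$ with $a\cdot\theta>0$ on $\Theta$. By the separation theorem, their half-spaces cut out $\Theta$.

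**(a)⇒(c).** *Step 1: cells become measures.* Take the ladder of Lemma 2, and write $S^2=2^N$. Let $T$ have density $2t/3$ on $[1,2]$. Represent the cell $(v,k)$ by $m(v,k)$ times the law of
$$-2^{-k}T\quad(v\in V_0\cup V_2),\qquad\qquad(2^{-k}+2^{-k-j(v)})T\quad(v\in V_1).$$
Give each level-zero cell of $V_2$ its own register. Group the other cells into registers by type and by level modulo $N$. Permit the register triples that contain a cell triple (4).

A matching gives a flow with these loads, by using the same $T$ in all three coordinates.

Conversely, take a flow with these loads, and let $k_0,k_1,k_2$ be the levels of the three points of a triple. Then $k_0\equiv k_1$ and $k_2\equiv k_1+j$ modulo $N$. The positive point is at most $4\cdot2^{-k_1}$, and it exceeds the modulus of each negative point. Since $N\ge4$, this forces $k_0\ge k_1$ and $k_2\ge k_1+j$. By Lemma 2(iii), both are equalities almost everywhere. So the flow gives a matching.

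*Step 2: finitely many pieces.* By Lemma 2(i)–(ii), each grouped register carries a rational multiple of a rational dilate of $\eta$, possibly reflected. Replace it by the register $o$ of a private copy of the network in Lemma 5. Scale and dilate the copy accordingly, and rotate its classes so that $o$ has the right class.

The result is a network with RPL densities. By Lemma 5 and Step 1, it has a flow with load $\mu_c$ on every register exactly when $\theta\in\Theta$. Only registers of class $2$ depend on $\theta$, and they do so affinely. The three classes have the same total mass, independent of $\theta$, by Lemma 2 and the existence part of Lemma 5. Normalize this mass to one.

*Step 3: one real line.* Apply Lemma 3 to the registers and their permitted triples. Choose an integer $R$ such that all $\mu_c$ are supported in $(-R/3,R/3)$. For class $\iota$, draw a register $c_\iota$ and a point $t_\iota$ according to the measures $\mu_c$. Then draw a label $\xi_\iota\sim\nu_{c_\iota}$, and put
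$$X_\iota=R\xi_\iota+t_\iota.$$
Each $X_\iota$ has an RPL density.

A flow with loads $\mu_c$, together with the label couplings of Lemma 3, gives a coupling with $X_0+X_1+X_2=0$.

Conversely, given such a coupling, sample each $(c_\iota,\xi_\iota,t_\iota)$ from its conditional law given $X_\iota$. Since $|\sum t_\iota|<R$, both $\sum\xi_\iota$ and $\sum t_\iota$ vanish. The first fact makes the register triple permitted, and the second gives a flow.

Let $P_0$, $P_1$ and $H_\theta$ be the laws of $X_0$, $-X_1$ and $X_2$. Then $H_\theta=\sum_i\theta_iH_{e_i}$, and it is compatible exactly when $\theta\in\Theta$. The network of Lemma 5 is one fixed finite object, so the whole construction is algorithmic. ∎

## Appendix D: Proof of Theorem 2

### D.1 Location shifts

Translating $P_1$ translates all compatible laws, so assume $P_0=P_1=P$. Let $p$ be the density of $P$ and $Q$ its quantile function. Put
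$$G(u)=Q(1-u)-Q(u),\qquad D=G(1/4).$$

**The model.** Take the ladder of Lemma 2, normalized so that each class has mass one. The level-$k$ cells of $V_1$ then have total mass $\frac34 4^{-k}$. Split $(4^{-k-1},4^{-k}]$ into equal intervals $J(v,k)$, one for each $v\in V_1$. Take labels from Lemma 3, with $\epsilon\le\min p/\max p$ on $[Q(1/8),Q(7/8)]$.

Choose a rational $\kappa>0$ with $\kappa(10\max|\xi|+3)\le D/1000$. Since $G$ is decreasing and continuously differentiable, there is a rational $s\in(0,\frac18]$ with
$$0\le G(\tfrac14-su)-D\le\kappa u/2\qquad(0\le u\le1).\tag{6}$$

For each class $\iota$, draw a cell $(v_\iota,k_\iota)$ by mass and a label $\xi_\iota\sim\nu_{v_\iota}$. Draw $u$ uniformly from $J(v_1,k_1)$, so that $u$ is uniform on $(0,1)$. Write $j=j(v_1)$, and define
$$\begin{aligned}
\Delta_0&=0.30D+\kappa(10\xi_0-4^{-k_0}),\\
\Delta_1&=0.31D+\kappa(10\xi_1+4^{-k_1}+4^{-k_1-j})+G(\tfrac14-su)-D,\\
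\Delta_2&=0.39D+\kappa(10\xi_2-4^{-k_2}).
\end{aligned}$$
Each is within $D/1000$ of its first term. Let $H^{\rm tail}$ be the image under $G$ of Lebesgue measure on $(0,\frac14-s)\cup(\frac34,1)$. Set
$$H_\theta=H^{\rm tail}+(\tfrac12-2s)\delta_0+s\sum_{\iota=0}^2\operatorname{Law}(\Delta_\iota).\tag{7}$$
The parameter enters affinely, and only through the finitely many atoms of $\Delta_2$ with $k_2=0$.

Call $[Q(\frac14-s),Q(\frac14)]$ the *source* and $[Q(\frac34),Q(\frac34+s)]$ the *sink*. Call the interval between them the *middle*.

**A matching gives a coupling.** Draw a cell triple from the matching. Given the cells, independently draw $u$ and labels with sum zero. Start at $x=Q(\frac14-su)$ and take the steps $\Delta_0,\Delta_1,\Delta_2$. They sum to $G(\frac14-su)$, so the path ends at $y=Q(\frac34+su)$. Give each of its three consecutive pairs of points mass $s$. The initial points then use exactly $P$ on the source, and the final points use exactly $P$ on the sink.

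By (6), the two intermediate points satisfy
$$\begin{aligned}
x+\Delta_0&\in Q(\tfrac14)+0.30D+10\kappa\xi_0-\kappa4^{-k_0}[1,3],\\
y-\Delta_2&\in Q(\tfrac34)-0.39D-10\kappa\xi_2+\kappa4^{-k_2}[1,3].
\end{aligned}$$
As the labels and levels vary, these intervals are pairwise disjoint and lie in the middle. On each of them, the point is a fixed translate of $x$ or $y$, and the required label has conditional probability at most $\epsilon$. So the intermediate points, each weighted by $s$, have total density at most $\epsilon\max p\le\min p$.

Put the unused mass of $P$ on the middle, which is $\frac12-2s$, on the diagonal. Finally, pair $Q(t)$ with $Q(1-t)$ for $t\in(0,\frac14-s)\cup(\frac34,1)$. This is a coupling of $P$ with itself, and its effect law is (7).

**A coupling gives a matching.** Suppose that $\Delta\sim H_\theta$.

*Step 1: the tails are forced.* Put $x_0=Q(\frac14-s)$ and $y_0=Q(\frac34+s)$. Then
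$$[\Delta-(y_0-x_0)]_+\le[Y[1]-y_0]_++[x_0-Y[0]]_+.$$
By (7), both sides have the same finite expectation, so they are almost surely equal. Since $P$ has no atoms, the events $\{\Delta>y_0-x_0\}$, $\{Y[1]>y_0\}$ and $\{Y[0]<x_0\}$ coincide almost surely. In the same way, $\{\Delta<-D\}$, $\{Y[1]<Q(\frac14)\}$ and $\{Y[0]>Q(\frac34)\}$ coincide.

*Step 2: the rest consists of three-step paths.* Remove these two events and $\{\Delta=0\}$. What remains is a measure of mass $3s$ on pairs (start, end). Its starts have measure $P$ on the source, and its ends have measure $P$ on the sink. All other starts and ends lie in the middle, where their measures agree.

Measure positions from $Q(\frac14)$ in units of $D$. The source lies in $[-0.001,0]$, the sink in $[1,1.001]$, and every step length in $[0.299,0.391]$.

The steps from the source have mass $s$ and end in $[0.298,0.391]$. No step ends below $0.298$, so none starts in $(0,0.298)$. All other steps therefore end at or above $0.597$. Hence the starts in $(0,0.597)$ have the same measure as the ends of the first steps. These second steps end in $[0.597,0.782]$.

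The same argument gives third steps, of mass $s$, which end at or above $0.896$. No step can start there, so they end in the sink. This exhausts the mass $3s$.

Gluing the three stages gives a random path of total length in $[D,D+\kappa/2]$. The only way for three numbers from $\{0.30,0.31,0.39\}$ to sum to within $0.004$ of $1$ is to use each once. So the path has exactly one step of each kind, and we obtain a coupling of $\Delta_0,\Delta_1,\Delta_2$.

*Step 3: decoding.* Sample the cells, the labels and $u$ conditionally on their respective steps. By (6), there is $\beta\in[0,\frac12 4^{-k_1}]$ with
$$0\le10(\xi_0+\xi_1+\xi_2)+4^{-k_1}+4^{-k_1-j}-4^{-k_0}-4^{-k_2}+\beta\le\tfrac12.$$
Thus the labels sum to zero, so $(v_0,v_1,v_2)\in\mathcal T$. Moreover,
$$4^{-k_0}+4^{-k_2}\le\tfrac32\,4^{-k_1}+4^{-k_1-j}.$$
This forces $k_0\ge k_1$, and Lemma 2(iii) gives $k_0=k_1$ almost surely. Then $4^{-k_2}\le3\cdot4^{-k_1-j}$, so $k_2\ge k_1+j$, and again equality holds. The joint law of the cells is a matching. ∎

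### D.2 Zero-inflated outcomes

Take $(P_0',P_1',H'_\theta)$ from Theorem 1(c). Let $N_0,N_1,N_\theta$ be their images under $t\mapsto0.1+\kappa t$, $t\mapsto0.4+\kappa t$ and $t\mapsto0.3+\kappa t$. Choose the rational $\kappa>0$ so that each support is within $0.01$ of its centre. Put $w=w_0-w_1$ and
$$H_\theta=(1-w-s)\delta_0+wF+s(N_0+N_\theta-N_1).$$
Here $s\in(0,1-w)$ is rational and so small that $sN_0\le(1-w_0)F$ and $sN_1\le wF$.

If $\theta\in\Theta$, take $s$ times a coupling of $N_0,N_1$ whose difference has law $N_\theta$. Add $\delta_0\otimes(wF+sN_0-sN_1)$, and put the unused part of $P_0$ on the diagonal. This realizes $H_\theta$.

Conversely, take a coupling that realizes $H_\theta$, and remove its diagonal. The remainder has mass $w+s$, and all its steps are positive. Its first marginal minus its second is $w(\delta_0-F)$. So mass $w$ starts at zero; let $\phi$ be the measure of its ends. Let $\alpha,\beta,\zeta$ be the measures of the start, step and end of the other part, each of mass $s$. Then
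$$\phi+\zeta-\alpha=wF,\qquad\phi+\beta=wF+s(N_0+N_\theta-N_1).$$
Subtracting gives $\alpha+\beta-\zeta=s(N_0+N_\theta-N_1)$. The positive part of the right side has mass $2s$, so $\alpha+\beta=s(N_0+N_\theta)$ and $\zeta=sN_1$.

Since start plus step equals end, one of the start and the step is near $0.1$ and the other is near $0.3$. Ordering them gives a coupling of $N_0,N_1$ with difference law $N_\theta$. Hence $\theta\in\Theta$. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** Enumerate $\mathbb Z^d$ as $a^{(1)},a^{(2)},\dots$. For a binary sequence $\omega$, define
$$\Theta_\omega=\{\theta\in\Sigma_d:\ a^{(n)}\cdot\theta\ge0\text{ whenever }\omega_n=1\}.$$
By separation, every compact convex subset of $\Sigma_d$ has this form. Put $t=\sum_n2\omega_n3^{-n}$ and $w(\omega)=\frac12(t^2,\,t-t^2,\,1-t)$. Let $K\subseteq\Sigma_{d+3}$ be the convex hull of the compact set of all points $(\theta/2,w(\omega))$ with $\theta\in\Theta_\omega$.

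The map $\omega\mapsto t$ is injective, and $t^2$ is strictly convex. So the slice of $K$ at $w(\omega)$ is exactly $\Theta_\omega$.

To see that $K$ is enumerably convex, consider its $n$th relaxation. For each prefix of $\omega$ of length $n$, impose only the first $n$ constraints, and let $t$ range over the interval of length $3^{-n}$ determined by the prefix. By compactness, an integer linear form is positive on $K$ exactly when it is positive on some relaxation. Each such test is a finite computation. These forms can therefore be enumerated, and they cut out $K$. Apply Theorems 1 and 2 to $K$. ∎

**Corollary 2.** Let $\theta^*=1-\sum4^{-n}$, where the sum is over those $n\ge1$ for which the $n$th Turing machine halts. This Specker-type number is not computable, but it is the limit of a nonincreasing computable sequence of rationals. So $\Theta=\{\theta\in\Sigma_2:\theta_1\le\theta^*\}$ is enumerably convex.

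Take the model (7) for $N(0,1)$, which is computable. Since $\Theta$ is nonempty and proper, $H_1-H_2$ is a nonzero finitely supported measure near $0.39D$. Hence $H_1((\delta,\infty))\ne H_2((\delta,\infty))$ for some rational $\delta$ in that range. Both values are rational, because each is $\frac14-s$ plus finitely many rational masses and geometric series.

Translate the treated arm and the model by $\tau=-\delta$. Then $\mathbb P(\Delta>0)=r+r'\theta_1$ with $r,r'$ rational and $r'\ne0$. One sharp bound is $b=r+r'\theta^*$, which is not computable.

Suppose that an algorithmic estimator $\hat b_n$ had error $O_{\mathbb P}(r_n)$. For all $n$ beyond some fixed $n_0$, it would lie within $\sqrt{r_n}$ of $b$ with probability above $\frac12$. The data can be simulated from random bits. Enumerating finite bit strings therefore approximates $\mathbb P(\hat b_n\in I)$ from below, for every open rational interval $I$.

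Search for such an $I$ of length less than $3\sqrt{r_n}$ and probability above $\frac12$. The search ends, and $I$ must meet $[b-\sqrt{r_n},b+\sqrt{r_n}]$. This computes $b$ to within $4\sqrt{r_n}$ for every $n\ge n_0$, a contradiction. ∎

**Corollary 3.** Take $d=1$. Given a Turing machine, set $a^{(n)}=-1$ if it halts within $n$ steps, and $a^{(n)}=1$ otherwise. Theorem 1 produces RPL laws of $X_0,X_1,X_2$ that have a zero-sum coupling exactly when the machine never halts. This proves the first claim.

If the three means do not sum to zero, which can be checked, no such coupling exists. So assume that they do. A zero-sum coupling then exists exactly when the maximum of $\mathbb P(X_0+X_1+X_2\le0)$ over couplings equals one. The maximum is attained because the event is closed. Taking $Y[0]=X_0$, $Y[1]=-X_1/2$ and $Y[2]=X_2$ proves the second claim.

For the third, choose an integer $L$ such that all $|X_\iota|<L/3$. Take the equal mixture of the laws of $X_0+L$, $X_1+4L$ and $X_2-5L$. It has mean zero. Three numbers from $\{1,4,-5\}$ sum to zero only if each occurs once. So the mixture is 3-completely mixable exactly when the zero-sum coupling exists. ∎
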